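# Optimal Verification in Thresholding Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the instance-specific lower bound $T^\star\log(1/\delta)$ for $\epsilon$-thresholding in Gaussian linear bandits can be attained at a fixed confidence level, by a correct algorithm that may be designed for the true parameter. In general it cannot, and we determine the worst-case loss. With $K\ge2d$ arms in dimension $d$ and $\ell=\log(1/\delta)$, there is an instance on which every correct algorithm needs order $T^\star\min\{\log(K/\delta),\ \ell\log(e+d/\ell)\}$ samples. This order suffices on every instance, up to an additive $O(d)$. We also show that the loss stays bounded over a family of arm geometries if and only if they satisfy an inequality of Grothendieck type.

## 1 Introduction

In the Thresholding Bandit Problem (TBP), a learner must decide which arms have a mean above a level $\rho$ (Locatelli et al., 2016). Ochoa Rivera and Tewari (2024) treat its $\epsilon$-relaxed version with linear rewards. They start from an oracle that knows the parameter $\theta$ and extract from it a characteristic time $T^\star_\theta$. They then prove a lower bound of order $\sigma^2T^\star_\theta\log(1/\delta)$ and match its order as $\delta\to0$. Much of the theory of fixed-confidence pure exploration follows this plan.

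At a fixed $\delta$, the known guarantees are larger. Either $\log(1/\delta)$ becomes $\log(K/\delta)$, or a Gaussian width term as large as $d\sigma^2T^\star_\theta$ is added. The arguments showing that adaptive algorithms must pay such overheads average or maximize over a family of instances, so they include the cost of not knowing $\theta$.

This leaves open whether $\sigma^2T^\star_\theta\log(1/\delta)$ is the complexity of the instance itself. Let $N^\star_\theta(\delta)$ be the infimum of the expected sample size at $\theta$ over all algorithms that are correct for every parameter. By definition, it is the strongest instance-specific lower bound that can be proved. We determine how far it can lie above the classical one.

### 1.1 Contributions

Write

$$\ell=\log(1/\delta),\qquad \Phi=\min\big\{\log(K/\delta),\ \ell\log(e+d/\ell)\big\}.$$

- We prove that the classical bound is not attainable. For all $d$, $K\ge2d$ and $\delta\le1/8$, there is a single instance on which every correct algorithm needs order $\sigma^2T^\star_\theta\Phi$ samples. At constant $\delta$, this exceeds the classical bound by a factor $\log d$, already with $2d$ arms.

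- We give a matching algorithm: $N^\star_\theta(\delta)=O(\sigma^2T^\star_\theta\Phi+d)$ on every instance. At constant $\delta$, this lowers the overhead of the usual static oracle from $\min\{d,\log K\}$ to $\log d$. The algorithm takes a guess of $\theta$ and is correct whatever the guess. It has the stated cost on a whole ellipsoid around the guess.

- We identify the arm geometries that are responsible. A constant $D$ of the symmetric convex hull of the arms compares $L^2$ designs with $L^1$ designs. At fixed $\delta$, the worst loss over instances with that hull lies between order $\log D$ and order $D$. In particular, there is no loss on the hypercube, by Grothendieck's inequality.

The first two results also hold for Best Arm Identification (BAI). They show that, rounding aside, the classical bound is accurate on all instances precisely when $\log(1/\delta)\gtrsim\min\{d,\log K\}$.

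### 1.2 Related work

The classical bound comes from the change-of-measure lemma of Kaufmann et al. (2016). For algorithms that match it as $\delta\to0$, see Garivier and Kaufmann (2016) and, in linear bandits, Jedra and Proutiere (2020) and Degenne et al. (2020). Degenne and Serré (2026) exhibit other models in which it is not attained even asymptotically.

The static oracle is due to Soare et al. (2014). Finite-confidence guarantees with a factor $\log(K/\delta)$ were proved by Fiez et al. (2019) for BAI and by Mason et al. (2022) for thresholding. Katz-Samuels et al. (2020) replace the union bound by a Gaussian width. Their accompanying lower bound covers only the non-interactive maximum likelihood procedure.

Chen et al. (2017) show that every algorithm pays a union-bound factor on some member of a family of instances. The bounds of Simchowitz et al. (2017), and the gap-entropy bounds settled by Aronow et al. (2026), range over permutations of the arms. We reverse the quantifiers: one instance is hard for all algorithms. Cao and Krishnamurthy (2019) suspected the classical bound to be loose at moderate confidence. We know of no earlier unbounded separation at a single Gaussian instance, other than through rounding.

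Verification of a guess was used as a design principle by Karnin (2016). Sampling at many scales goes back to Levin's work investment strategy (see Goldreich, 2017). It appears in Jamieson et al. (2016), and Chen et al. (2017) use it to separate a point from the complement of a ball, up to logarithmic factors. Maiti et al. (2026) estimate $\|\theta\|$ adaptively when the arms form a Euclidean ball. Our upper bound combines these ideas with the barrier method of Batson et al. (2012), as used for design rounding by Allen-Zhu et al. (2021).

Our lower bound borrows sparse mixtures with random signs from detection theory (Ingster and Suslina, 2003), and the subsampling of a mixture from Han and Verdú (1993). Lee and Valiant (2021) analyze adaptive sampling of a two-point mixture of coins, one coin at a time. The constant $D$ comes from the theory of summing operators of Pietsch and Maurey (see Diestel et al., 1995).

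## 2 Problem Formulation

The arms are nonzero vectors $\mathcal X=\{x_1,\dots,x_K\}$ that span $\mathbb R^d$. Pulling arm $a$ returns $x_a^\top\theta$ plus independent $N(0,\sigma^2)$ noise, where $\theta\in\mathbb R^d$ is unknown. A strategy consists of a possibly randomized sampling rule, a stopping time $\tau$ and an output $\phi\subseteq\{1,\dots,K\}$.

Fix $\rho\in\mathbb R$ and $\epsilon\ge0$, and let $\Pi_\rho(\theta)=\{a:x_a^\top\theta>\rho\}$. An output is *correct for $\theta$* if $\Pi_{\rho+\epsilon}(\theta)\subseteq\phi\subseteq\Pi_{\rho-\epsilon}(\theta)$.

A design $\lambda$ is a probability vector on the arms, and $A_\lambda=\sum_a\lambda_ax_ax_a^\top$. The gaps and the characteristic time are

$$\Delta_a=|x_a^\top\theta-\rho|+\epsilon,\qquad T^\star_\theta=\min_\lambda\max_a\frac{2\|x_a\|^2_{A_\lambda^{-1}}}{\Delta_a^2}.$$

An *instance* is a pair $(\mathcal X,\theta)$ whose gaps are all positive.

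**Definition 2.1.** A strategy is *$(\epsilon,\delta)$-correct* if, under every $\theta\in\mathbb R^d$, it stops with an incorrect output with probability at most $\delta$, and it stops almost surely whenever all gaps are positive.

**Definition 2.2.** The *optimal sample complexity* of an instance is

$$N^\star_\theta(\delta)=\inf\big\{\mathbb E_\theta[\tau]:\ \text{the strategy is }(\epsilon,\delta)\text{-correct}\big\}.$$

Throughout, $\delta\le1/8$, logarithms are natural, and $c,C$ denote positive universal constants. We write $\mathrm{kl}$ for the binary relative entropy.

## 3 Sample Complexity Lower Bound

### 3.1 Geometric Intuition

**Verification**

The next two paragraphs are informal. Suppose the learner guesses $\theta$ correctly, can measure $n$ coordinates with $\sigma=1$, and has to exclude every $\theta+m$ with $\|m\|\ge1$. One pull of each coordinate gives constant information against each fixed $m$, so $T^\star_\theta\approx n$. The learner, however, needs one test that works against all $m$.

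**Scales**

Let $m$ have $k$ nonzero entries $\pm k^{-1/2}$, with random positions and signs. The natural way to notice it is to pull about $n/k$ coordinates about $k$ times each, at a cost of $n$. Much shorter runs are inefficient because the signs cancel, and much longer runs visit too few coordinates. Each of the $\log n$ dyadic values of $k$ therefore needs its own budget.

**Geometry of the arms**

The effect requires directions that each arm sees rarely but strongly. The following constant measures whether they exist.

**Definition 3.1.** $D(\mathcal X)$ is the least $D$ such that, for every design $\lambda$ and every finite family of vectors $v_j\in\mathbb R^d$,

$$\sum_j\|v_j\|_{A_\lambda}\le\sqrt D\,\max_a\sum_j|x_a^\top v_j|.$$

A *spiky pair of order $D$* is a design $\lambda$ together with a finitely supported distribution $\nu$ on $\{v:\|v\|_{A_\lambda}=1\}$ such that

$$\langle(x^\top v)^2\rangle_\nu\le1\quad\text{and}\quad\langle|x^\top v|\rangle_\nu\le D^{-1/2}\qquad\text{for all }x\in\mathcal X.\tag{1}$$

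Here $\langle\cdot\rangle_\nu$ is the average over independent draws from $\nu$. By convexity, (1) extends to all $x\in\operatorname{conv}(\pm\mathcal X)$. Clearly $1\le D(\mathcal X)\le K^2$.

**Lemma 3.2.**

(a) $D(\mathcal X)$ depends only on $\operatorname{conv}(\pm\mathcal X)$.

(b) For every design $\lambda$ there is a design $\lambda'$ such that $\|v\|_{A_\lambda}\le\sqrt{D(\mathcal X)}\sum_a\lambda'_a|x_a^\top v|$ for all $v$.

(c) There is a spiky pair of every order $D<D(\mathcal X)$.

All lemmas are proved in the Appendix.

### 3.2 Lower bound

We first record the classical bound. The argument of Ochoa Rivera and Tewari (2024) treats the arms outside the $\epsilon$-band. The version below covers all arms, with a smaller constant.

**Proposition 3.3.** On every instance, $N^\star_\theta(\delta)\ge\sigma^2T^\star_\theta\,\ell/6$.

*Proof.* Assume $\mathbb E_\theta[\tau]<\infty$, and let $\lambda$ be proportional to the expected numbers of pulls. Fix an arm $a$. Under $\theta$, one of its two labels is output with probability at least $1/2$. Take any $v$ with $x_a^\top v>\Delta_a$. That label is incorrect for at least one of $\theta\pm v$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives

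$$\mathbb E_\theta[\tau]\,\frac{\|v\|^2_{A_\lambda}}{2\sigma^2}\ge\mathrm{kl}(1/2,\delta)\ge\frac12\log\frac1{4\delta}\ge\frac\ell6.$$

Since the arms span $\mathbb R^d$, this forces $A_\lambda$ to be invertible. The infimum of $\|v\|_{A_\lambda}^2$ over these $v$ is $\Delta_a^2/\|x_a\|^2_{A_\lambda^{-1}}$. Maximizing over $a$ finishes the proof. ∎

The next theorem is our main lower bound.

**Theorem 3.4.** There are universal constants $c,C_1$ with the following property. Let $J\ge1$ be an integer. Suppose $\mathcal X$ has a spiky pair $(\lambda,\nu)$ of order $D\ge C_1\ell\,4^J$, and let $n$ be the dimension spanned by the support of $\nu$.

For any $\rho$ and $\epsilon\ge0$, one can add to $\mathcal X$ at most $n^2e^{C_1\ell J}$ arms from $\operatorname{conv}(\pm\mathcal X)$ and choose $\theta$ with positive gaps so that, for every $\sigma$, every $(\epsilon,\delta)$-correct strategy satisfies

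$$\mathbb P_\theta\big[\tau>c\,\sigma^2T^\star_\theta\,\ell J\big]\ge1/2.$$

The proof uses one fact about martingales. It shows that a signal with a random sign has only a second-order effect.

**Lemma 3.5.** Let $U$ be a continuous martingale on $[0,t_0]$ with $U(0)=0$ and bounded total quadratic variation $q$. Put

$$f^\pm=\exp\big(\pm U(t_0)-q/2\big)\,\mathbf 1\{\sup_t|U(t)|<1,\ q<1\}.$$

Then

$$\mathbb E(f^\pm-1)^2\le8\,\mathbb Eq,\qquad\mathbb E\Big[1-\frac{f^++f^-}2\Big]\le98\,\mathbb E\min\{q^2,1\}.$$

*Proof of Theorem 3.4.* Put $B=\ell J$, $H=e^{256B}$ and $A=A_\lambda$. We may assume that $\nu$ is symmetric under $v\mapsto-v$.

**Step 1: the alternatives.** Choose $u$ with $\|u\|_A=1$ and $x^\top u\ne0$ for all $x\in\mathcal X$. Set

$$Q=A-Auu^\top A,\qquad G=\{m:m^\top Qm\ge1/4\}.$$

Then $0\preceq Q\preceq A$ and $Qu=0$.

The *scales* are the integers $k=2^j\lceil6400\ell\rceil$ with $0\le j<J$. For large $C_1$, all of them satisfy

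$$5184\,kJ\le D.\tag{2}$$

Let $\pi_k$ be the law of $m=k^{-1/2}(v_1+\dots+v_k)$, where the $v_i$ are independent draws from $\nu$.

Consider the sets $\{m\in G:p(m)>0\}$, where $p$ is a polynomial of degree at most two on the span of the support of $\nu$. Their VC dimension is at most the dimension of this space of polynomials, hence at most $3n^2$. For a class of VC dimension $h$ and any distribution, there is a sample of at most $Ch/\alpha^2$ points whose frequencies are all within $\alpha$ of the true probabilities (Vershynin, 2018, Theorem 8.3.23).

For each scale, fix such a sample $S_k$ for $\pi_k$ with $\alpha=1/(8H)$. Let $\mathcal M=\bigcup_k(S_k\cap G)$. For large $C_1$, we have $|\mathcal M|\le CJn^2H^2\le n^2e^{C_1\ell J}$.

**Step 2: the instance.** For $m\in\mathcal M$, let $z_m=Qm/\|m\|_Q$. Then

$$z_m^\top u=0,\qquad z_m^\top m\ge1/2,\qquad z_mz_m^\top\preceq A.$$

Choose $\eta>0$ so that every $\eta z_m$ lies in the interior of $\operatorname{conv}(\pm\mathcal X)$. Put $g=1+\epsilon$ and $r=6g/\eta$. For a large number $M$, define

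$$\theta=Mu,\qquad x_m=\eta z_m+\frac{\rho-g}{M\|u\|^2}\,u\quad(m\in\mathcal M),$$

and add the arms $x_m$. If $M$ is large enough, the following hold.

- Every $x_m$ lies in $\operatorname{conv}(\pm\mathcal X)$.
- We have $x_m^\top\theta=\rho-g$, and the gaps of the original arms tend to infinity with $M$. So $\Pi_\rho(\theta)$ is the only correct output for $\theta$.
- We have $x_m^\top(\theta+rm)\ge\rho+2g-O(1/M)>\rho+\epsilon$. So $\Pi_\rho(\theta)$ is incorrect for each $\theta+rm$ with $m\in\mathcal M$.
- We have $T^\star_\theta\le150/r^2$. Indeed, the average of $\lambda$ and the uniform design on the original arms has an invertible matrix $A'\succeq A/2$. It gives $2\|\eta z_m\|^2_{A'^{-1}}/g^2\le4\eta^2/g^2=144/r^2$.

The construction does not involve $\sigma$.

**Step 3: from a strategy to a test.** Let $R=3\cdot10^5$ and $t_1=\sigma^2B/(Rr^2)$. Suppose that a correct strategy has $\mathbb P_\theta[\tau\le t_1]\ge1/2$. We derive a contradiction, which proves the theorem with $c=1/(150R)$.

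Call a run successful if it stops by time $t_1$ with output $\Pi_\rho(\theta)$. This has probability at least $3/8$ under $\theta$, and at most $\delta$ under each $\theta+rm$ with $m\in\mathcal M$. Make $R$ independent runs, each cut off at time $t_1$, and let $\mathcal E$ be the event that at least $R/4$ succeed. Since $\mathrm{kl}(1/4,\delta)\ge\ell/40$ for $\delta\le1/8$, Chernoff's bound gives

$$\mathbb P_\theta[\mathcal E]\ge3/8,\qquad\mathbb P_{\theta+rm}[\mathcal E]\le e^{-7500\ell}\quad(m\in\mathcal M).\tag{3}$$

This test makes at most $t_0=\lfloor\sigma^2B/r^2\rfloor$ pulls. Let $\tilde x_s$ be $r/\sigma$ times the arm pulled in round $s$, with $\tilde x_s=0$ once the test has ended. Put $V=\sum_{s\le t_0}\tilde x_s\tilde x_s^\top$. By (1), on every sample path,

$$\langle v^\top Vv\rangle_\nu\le B,\quad\langle|v^\top Vv'|\rangle_\nu\le\frac BD,\quad\langle|v^\top Av'|\rangle_\nu\le\frac1D,\quad\langle|v^\top Au|\rangle_\nu\le\frac1{\sqrt D}.\tag{4}$$

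The last bound uses $\sum_a\lambda_a|x_a^\top u|\le\|u\|_A=1$.

**Step 4: a neglected scale.** From now on, $\mathbb E$ denotes expectation under $\theta$. The scales are dyadic, so for every $y>0$,

$$\sum_kk\min\{y^2/k^2,1\}=y\sum_k\min\{y/k,\,k/y\}\le4y.$$

Apply this with $y=v^\top Vv$ and use (4). Among the $J$ scales there is one with

$$k\,\mathbb E\big\langle\min\{(v^\top Vv/k)^2,1\}\big\rangle_\nu\le4B/J=4\ell.\tag{5}$$

Fix this $k$. It depends on the test but not on the data.

**Step 5: the likelihood ratio.** Under $\theta$, write the noise of round $s$ as $\sigma(W_s-W_{s-1})$ for a standard Brownian motion $W$. For each $v$, the martingale

$$U_v(t)=k^{-1/2}\int_0^t\tilde x_{\lceil s\rceil}^\top v\,dW_s$$

has total quadratic variation $q_v=v^\top Vv/k$. Let $f(v)$ be its variable $f^+$ from Lemma 3.5, so that $f(-v)$ is its $f^-$.

Let $\mathcal L(m)$ be the likelihood ratio of $\theta+rm$ against $\theta$. Its logarithm is a quadratic polynomial in $m$. For $m=k^{-1/2}\sum_iv_i$,

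$$\mathcal L(m)=\exp\Big(\sum_i\big(U_{v_i}(t_0)-q_{v_i}/2\big)-\chi\Big)\ge e^{-\chi}\prod_if(v_i),\qquad\chi=\frac1k\sum_{i<i'}v_i^\top Vv_{i'}.\tag{6}$$

Let $z=\langle f\rangle_\nu$. By symmetry, $z\le\cosh1<2$. When $z\ge1/2$, the distribution $\tilde\nu=f\nu/z$ has density at most $2e<6$ with respect to $\nu$. Then (4) and (2) give

$$\langle|\chi|\rangle_{\tilde\nu}\le18kB/D\le\ell.\tag{7}$$

By (6), (7) and Jensen's inequality, $\int\mathcal L\,d\pi_k\ge z^ke^{-\ell}$ whenever $z\ge1/2$. The left side has expectation one, so $\mathbb E[z^k\mathbf 1\{z\ge1\}]\le e^\ell$. Since $z-1\le2\log z$ on $[1,2]$,

$$\mathbb E(z-1)_+\le\frac2k\,\mathbb E\log\max\{1,z^k\}\le\frac2k\log(1+e^\ell)\le\frac{4\ell}k.$$

Lemma 3.5 and (5) give $\mathbb E[1-z]\le392\ell/k$. Adding the two bounds, $\mathbb E(1-z)_+\le400\ell/k$. Lemma 3.5 and (4) also give $\mathbb E\langle(f-1)^2\rangle_\nu\le8B/k$.

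By Markov's inequality, the event

$$\mathcal E'=\big\{z\ge1-3200\ell/k,\ \ \langle(f-1)^2\rangle_\nu\le64B/k\big\}$$

has probability at least $3/4$ under $\theta$.

**Step 6: passing to the finite set $\mathcal M$.** Fix a sample path in $\mathcal E'$. Since $k\ge6400\ell$, we have $z\ge1/2$ and $z^k\ge e^{-6400\ell}$. The density $F=z^{-k}\prod_if(v_i)$ of $\tilde\nu^{\otimes k}$ with respect to $\nu^{\otimes k}$ satisfies

$$\langle F^2\rangle_\nu\le\big(1+4\langle(f-1)^2\rangle_\nu\big)^k\le H.$$

Call $(v_1,\dots,v_k)$ *good* if

$$|\chi|\le6\ell,\qquad\Big|\frac1k\sum_{i\ne i'}v_i^\top Av_{i'}\Big|\le\frac12,\qquad|m^\top Au|\le\frac12.$$

By (4), (7) and Markov's inequality, these conditions fail under $\tilde\nu^{\otimes k}$ with probabilities at most $1/6$, $72k/D$ and $12\sqrt{k/D}$. Each is at most $1/6$ by (2). So good tuples have probability at least $1/2$.

For a good tuple, $m^\top Qm\ge1-\frac12-\frac14$, so $m\in G$. Moreover, (6) gives $\mathcal L(m)\ge ZF$ with $Z=e^{-6406\ell}$. Using $\min\{F,H\}\ge F-F^2/(4H)$, we obtain

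$$\int_G\min\{\mathcal L/Z,H\}\,d\pi_k\ge\big\langle\min\{F,H\}\mathbf 1_{\rm good}\big\rangle_\nu\ge\frac12-\frac14=\frac14.$$

The left side equals $\int_0^H\pi_k(G\cap\{\mathcal L>sZ\})\,ds$, and these sets belong to the class of Step 1. Replacing $\pi_k$ by the empirical distribution of $S_k$ therefore changes it by at most $1/8$. Hence, on $\mathcal E'$, the average of $\mathbf 1_G\mathcal L$ over $S_k$ is at least $Z/8$.

Finally, $\mathbb P_\theta[\mathcal E\cap\mathcal E']\ge1/8$, and so

$$\max_{m\in\mathcal M}\mathbb P_{\theta+rm}[\mathcal E]\ge\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{|S_k|}\sum_{m\in S_k}\mathbf 1_G(m)\mathcal L(m)\Big]\ge\frac Z{64}\ge e^{-6408\ell}.$$

This contradicts (3). ∎

**Corollary 3.6.** For all $d\ge1$, $K\ge2d$, $\delta\le1/8$, $\rho$ and $\epsilon\ge0$, there is an instance with at most $K$ arms in $\mathbb R^d$ such that, for every $\sigma$,

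$$N^\star_\theta(\delta)\ge c\,\sigma^2T^\star_\theta\,\Phi.$$

*Proof.* Let $\mathcal X$ be the standard basis, and put $J=\lfloor c_0\Phi/\ell\rfloor$ for a small universal $c_0$. If $J=0$, Proposition 3.3 suffices.

Otherwise $\log K\ge\ell/(2c_0)$ and $\log(e+d/\ell)\ge1/c_0$. In particular $\Phi\le2\log K$, and

$$4^J\le e^{\ell J}\le K^{2c_0},\qquad4^J\le(e+d/\ell)^{2c_0}.$$

Put $n=\min\{d,\lfloor K^{1/4}\rfloor\}$. For small $c_0$, these bounds give $n\ge C_1\ell4^J$ and $n^2e^{C_1\ell J}\le K/2-1$.

Take $\lambda$ uniform on $e_1,\dots,e_n$ and $\nu$ uniform on $\sqrt n\,e_1,\dots,\sqrt n\,e_n$. This is a spiky pair of order $n$. Theorem 3.4 gives an instance with at most $K-1$ arms, and $\ell J\ge c_0\Phi/2$. ∎

## 4 Algorithm

The algorithm receives a guess $\theta_0$ with positive gaps and tries to confirm the output $\Pi_\rho(\theta_0)$. Call $\theta$ an *alternative* if this output is incorrect for $\theta$. A *test of level $\delta$* is a finite sampling procedure that accepts with probability at most $\delta$ under every alternative.

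In Sections 4.1 and 4.2 we rescale so that $\sigma=1$. We write $T^\star$, $\Delta_a$ and $\lambda$ for the characteristic time, the gaps and an optimal design of $\theta_0$.

### 4.1 Least-squares estimator

We first replace $\lambda$ by a short list of arms.

**Lemma 4.1.** There are $N=4d$ arms $z_1,\dots,z_N$, with repetitions allowed, such that $V=\sum_iz_iz_i^\top\succeq dA_\lambda$.

Put $r^2=2d/T^\star$, so that $\|x_a\|_{V^{-1}}\le\Delta_a/r$ for all $a$. Every alternative has $|x_a^\top(\theta-\theta_0)|\ge\Delta_a$ for some $a$, and therefore

$$\|\theta-\theta_0\|_V\ge r,\qquad\|\theta-\theta_0\|_{A_\lambda}\ge\sqrt{2/T^\star}.\tag{8}$$

Our main guarantee will hold on the ellipsoid

$$\mathcal N(\theta_0)=\{\theta:\|\theta-\theta_0\|_V\le r/100\}.$$

In the original units, it depends on neither $\sigma$ nor $\delta$.

**Test A** is the usual static oracle. Pull each $z_i$ exactly $\lceil9\log(2K/\delta)/r^2\rceil$ times and compute the least-squares estimator $\hat\theta$. Accept if $|x_a^\top(\hat\theta-\theta_0)|\le\Delta_a/2$ for all $a$.

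**Lemma 4.2.** Test A has level $\delta$ and uses at most $C(T^\star\log(K/\delta)+d)$ pulls. On $\mathcal N(\theta_0)$, it accepts with probability at least $3/4$.

### 4.2 Sampling Rule

Subtract $x^\top\theta_0$ from each reward of arm $x$, so that its mean becomes $m(x)=x^\top(\theta-\theta_0)$. Let $L=\lceil48\ell\rceil$.

A *scan* is specified by a design $\gamma$ and resolutions $\mu_0,\dots,\mu_J>0$. For each $j$, it draws $2^jL$ arms independently from $\gamma$ and *probes* each of them as follows.

The probe pulls its arm in fresh batches of size $b_j=\lceil64/\mu_j^2\rceil$. It ends silently after the first batch at which the average of all its observations lies in $[-\mu_j/2,\mu_j/2]$. If it survives $j+4$ batches, it ends with an alarm. The scan *passes* if there are at most $L/12$ alarms in total.

Define

$$w(m)=\sum_{j=0}^J2^j\,\gamma\{x:|m(x)|\ge\mu_j\}.$$

**Lemma 4.3.** If $w(m)\ge1/4$, the scan passes with probability at most $\delta$. If $w(4m)\le1/150$, it passes with probability at least $7/8$ and uses at most $3L\sum_j2^jb_j$ pulls in expectation.

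**Test B** treats the $L$ largest deviations together and leaves the rest to a scan. Let $L'=\min\{L,N\}$. For $y\in\mathbb R^N$, let $\|y\|_{(L')}$ be the Euclidean norm of its $L'$ largest entries in absolute value.

1. Put $\beta=4\big(L'\log(4N/L')+\ell\big)$. Pull each $z_i$ exactly $\lceil25\beta/r^2\rceil$ times, and let $\hat m\in\mathbb R^N$ be the vector of averages. Reject if $\|\hat m\|_{(L')}>r/4$.
2. If $L\ge N$, accept. Otherwise run the scan with $\gamma$ uniform on the list $z_1,\dots,z_N$, with $J=\lfloor\log_2(N/L)\rfloor$ and with $\mu_j^2=2^{j-1}r^2/N$. Accept if it passes.

**Lemma 4.4.** Test B has level $\delta$. On $\mathcal N(\theta_0)$, it accepts with probability at least $3/4$ and uses at most $C(T^\star\ell\log(e+d/\ell)+d)$ pulls in expectation.

**Test C** uses the geometry of the arms. Let $\lambda'$ be given by Lemma 3.2(b). Choose $d$ arms with the largest absolute determinant, which form a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\gamma$ be the average of $\lambda'$ and the uniform design on these $d$ arms. Run the scan with

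$$J=\lceil\log_2(2d^2)\rceil,\qquad\mu_j=2^{j-1}\mu,\qquad\mu=(2D(\mathcal X)T^\star)^{-1/2},$$

and accept if it passes.

**Lemma 4.5.** Test C has level $\delta$. Under $\theta_0$, it accepts with probability at least $3/4$ and uses at most $C\ell(D(\mathcal X)T^\star+d^2)$ pulls in expectation.

### 4.3 Stopping Rule

If the guess is poor, the tests may never accept. We therefore run them alongside an arbitrary $(\epsilon,\delta/2)$-correct strategy, called the *fallback*.

> **Algorithm 1: Scan-and-Stop**
>
> **Input:** arms $\mathcal X$, confidence $\delta$, guess $\theta_0$, one of Tests A, B, C, and a fallback.
>
> 1. Process I runs the test at levels $\delta_i=2^{-i-1}\delta$ for $i=1,2,\dots$, each time on fresh samples.
> 2. Process II runs the fallback on its own samples.
> 3. Alternate single pulls between the two processes.
> 4. If a test accepts, stop and **return** $\Pi_\rho(\theta_0)$.
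> 5. If the fallback stops first, **return** its output.

**Lemma 4.6.** A fallback exists. For every guess and every fallback, Scan-and-Stop is $(\epsilon,\delta)$-correct and uses at most twice as many pulls as the fallback would use alone.

### 4.4 Sample complexity analysis

We return to general $\sigma$.

**Theorem 4.7.** With Test A if $\Phi=\log(K/\delta)$, and Test B otherwise, Scan-and-Stop satisfies

$$\mathbb E_\theta[\tau]\le C\big(\sigma^2T^\star_{\theta_0}\Phi+d\big)\qquad\text{for all }\theta\in\mathcal N(\theta_0).$$

With Test C, it satisfies

$$\mathbb E_{\theta_0}[\tau]\le C\ell\big(D(\mathcal X)\,\sigma^2T^\star_{\theta_0}+d^2\big).$$

Combining this with Section 3 gives our two characterizations. Fix $\rho$ and $\epsilon$. For an arm set $\mathcal X_0$, define its *price*

$$P(\mathcal X_0,\delta)=\sup_{(\mathcal X,\theta)}\ \limsup_{\sigma\to\infty}\frac{N^\star_\theta(\delta)}{\sigma^2T^\star_\theta\,\ell},$$

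where the supremum is over instances with $\mathcal X_0\subseteq\mathcal X\subseteq\operatorname{conv}(\pm\mathcal X_0)$. The limit in $\sigma$ removes the rounding terms.

**Theorem 4.8.** Let $\delta\le1/8$.

(a) Let $K\ge2d$. Over all instances with at most $K$ arms in $\mathbb R^d$ and all $\sigma$ with $\sigma^2T^\star_\theta\ge d$,

$$c\,\Phi\le\sup\frac{N^\star_\theta(\delta)}{\sigma^2T^\star_\theta}\le C\,\Phi.$$

(b) For every arm set $\mathcal X_0\subset\mathbb R^d$, with $D=D(\mathcal X_0)$,

$$c\log(e+D/\ell)\le P(\mathcal X_0,\delta)\le C\min\{D,\ \log(e+d/\ell)\}.$$

In particular, at any fixed $\delta$, a family of arm sets has bounded price if and only if $D$ is bounded on it.

**Corollary 4.9.** Theorem 4.8(a) also holds for BAI with a unique best arm $x_\star$, where

$$T^\star_\theta=\inf_\lambda\max_{a\ne\star}\frac{2\|x_\star-x_a\|^2_{A_\lambda^{-1}}}{((x_\star-x_a)^\top\theta)^2}.$$

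## 5 Examples

**Two-level factorial designs.** Let $\mathcal X=\{\pm1\}^d$. Grothendieck's inequality states that, for every real matrix $(b_{ij})$ and all unit vectors $p_i,q_j$,

$$\sum_{i,j}b_{ij}\,p_i^\top q_j\le K_G\max_{s_i,t_j\in\{\pm1\}}\sum_{i,j}b_{ij}s_it_j,$$

where $K_G<1.8$ (see Pisier, 2012). Take $p_i=A_\lambda^{1/2}e_i$, let $q_j$ be the direction of $A_\lambda^{1/2}v_j$, and let $b_{ij}$ be the $i$-th entry of $v_j$. This gives $D\le K_G^2$. So $N^\star_\theta(\delta)$ has order $\sigma^2T^\star_\theta\ell$ on every instance with $\sigma^2T^\star_\theta\ge d^2$, although there are $2^d$ arms.

**Nearly spherical arm sets.** Suppose $\operatorname{conv}(\pm\mathcal X)$ lies in the unit ball and contains the ball of radius $1/2$. For $\xi\sim N(0,A_\lambda)$, we have $\sum_j\|v_j\|_{A_\lambda}=\sqrt{\pi/2}\,\mathbb E\sum_j|\xi^\top v_j|$ and $\mathbb E\|\xi\|\le1$. Hence $D\le2\pi$, and the price is again bounded.

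**Pooled experiments.** Let $\mathcal X$ consist of the vectors in $\{0,1\}^d$ with exactly $s$ ones, where $1\le s<d$. The uniform design and $v_j=e_j$ give $D\ge d/s$. At fixed $\delta$, the price is unbounded when $s=o(d)$. It has order exactly $\log d$ when $s\le d^{1-\alpha}$ for a fixed $\alpha>0$.

## 6 Summary and discussion

The characteristic time does not determine the sample complexity of an instance at a fixed confidence level, even for an algorithm built for that instance. We found the worst-case discrepancy up to universal constants, jointly in $d$, $K$ and $\delta$, and characterized the arm geometries for which it is bounded.

Two quantitative questions remain. On an individual instance, our bounds locate $N^\star_\theta(\delta)$ only within a factor of order $\min\{D,\Phi/\ell\}$. The exact order of the price is also open for general arm sets whose $D$ is unbounded but smaller than every power of $d$.

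Our upper bounds concern the cost of confirming a good guess. A learner with no guess must also pay for finding one. We have not optimized the constants or considered the cost of computing the design in Test C.

## 7 Appendix

**Lemma 3.2** (properties of $D$).

*Proof.* (a) The function $x\mapsto\sum_j|x^\top v_j|$ is even and convex, so its maximum depends only on the symmetric hull. If $x\in\operatorname{conv}(\pm\mathcal X)$, Jensen's inequality gives $xx^\top\preceq A_\lambda$ for some design $\lambda$ on $\mathcal X$. Hence $\max_\lambda\sum_j\|v_j\|_{A_\lambda}$ also depends only on the hull.

(b) Let $\nu$ be a finitely supported distribution on $\{v:\|v\|_{A_\lambda}=1\}$. Applying Definition 3.1 to the vectors $\nu(v)v$ gives $\max_a\langle|x_a^\top v|\rangle_\nu\ge D(\mathcal X)^{-1/2}$. The set of designs is compact and convex, and the payoff is bilinear. By the minimax theorem, one design $\lambda'$ achieves this value against every $\nu$. Homogeneity gives the claim.

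(c) Choose nonzero vectors $v_j$ with

$$S:=\max_\lambda\sum_j\|v_j\|_{A_\lambda}\ge\sqrt D\max_a\sum_j|x_a^\top v_j|,$$

and let $\lambda$ attain the maximum. Every $s_j=\|v_j\|_{A_\lambda}$ is positive. Otherwise, moving a small mass $t$ to the uniform design would gain order $\sqrt t$ and lose only $O(t)$.

The derivative in the direction of any arm $a$ is nonpositive, which reads $\sum_j(x_a^\top v_j)^2/s_j\le S$. So the distribution with mass $s_j/S$ at $v_j/s_j$ satisfies (1). ∎

**Lemma 3.5** (a signal with a random sign).

*Proof.* Stop at the first time that $|U|$ or its quadratic variation reaches $1$, or at $t_0$ if neither does. Let $b$ and $s$ be the stopped values of $U$ and of its quadratic variation. Then $|b|\le1$ and $s\le\min\{q,1\}$. Optional stopping for bounded martingales gives

$$\mathbb Eb^2=\mathbb Es,\qquad\mathbb Eb^4=6\,\mathbb E[b^2s]-3\,\mathbb Es^2,\qquad\mathbb E[e^{-s/2}\cosh b]=1.$$

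By Cauchy–Schwarz, the second identity yields $\mathbb Eb^4\le36\,\mathbb Es^2$. Thus $Y=b^2+s$ satisfies $\mathbb EY=2\,\mathbb Es$ and $\mathbb EY^2\le49\,\mathbb Es^2$.

Let $\mathcal C$ be the event in the definition of $f^\pm$. Outside $\mathcal C$, we have $f^\pm=0$ and $Y\ge1$. On $\mathcal C$, we have $f^\pm=e^y$ with $y=\pm b-s/2\le1$, and so

$$(f^\pm-1)^2\le(e-1)^2y^2\le(e-1)^2\cdot\tfrac54Y\le4Y.$$

In both cases $(f^\pm-1)^2\le4Y$, which gives the first claim. For the second,

$$\mathbb E\Big[1-\frac{f^++f^-}2\Big]=\mathbb E\big[e^{-s/2}\cosh(b)\,\mathbf 1_{\mathcal C^c}\big]\le2\,\mathbb P[Y\ge1]\le98\,\mathbb Es^2.\qquad∎$$

**Lemma 4.1** (rounding).

*Proof.* This is the lower barrier argument of Batson et al. (2012). Change coordinates so that $A_\lambda=I$. We claim that if $M\succ0$ and $\operatorname{tr}M^{-1}\le1$, then $M-I/2+xx^\top$ has the same two properties for some arm $x$.

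Since $M\succeq I$, the matrix $M'=M-I/2$ is positive definite. Let $u_i$ be the eigenvalues of $M'^{-1}$, and put $p=\sum u_i$ and $q=\sum u_i^2$. We have $\sum u_i/(1+u_i/2)=\operatorname{tr}M^{-1}\le1$. Cauchy–Schwarz then gives $p^2\le p+q/2$, so $q\ge2p^2-2p\ge p^2-1$.

Under $\lambda$, the quantities $x^\top M'^{-2}x$ and $1+x^\top M'^{-1}x$ have means $q$ and $1+p$. By the Sherman–Morrison formula, some arm satisfies

$$\operatorname{tr}(M'+xx^\top)^{-1}=p-\frac{x^\top M'^{-2}x}{1+x^\top M'^{-1}x}\le p-\frac q{1+p}\le1.$$

This proves the claim. Starting from $M=dI$ and making $4d$ steps gives $V-dI\succ0$. ∎

**Lemma 4.2** (Test A).

*Proof.* Each $x_a^\top(\hat\theta-\theta)$ is a centered Gaussian with variance at most $\Delta_a^2/(9\log(2K/\delta))$. With probability at least $1-\delta$, all of them are smaller than $0.49\Delta_a$ in absolute value.

On this event, the test rejects under every alternative. It accepts on $\mathcal N(\theta_0)$, where $|x_a^\top(\theta-\theta_0)|\le\Delta_a/100$. The cost follows from $N/r^2=2T^\star$. ∎

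**Lemma 4.3** (the scan).

*Proof.* After $s$ batches, the average of a probe differs from $m(x)$ by at least $\mu_j/4$ with probability at most $2e^{-2s}$. These bounds sum to less than $1/3$. So a probe with $|m(x)|\ge\mu_j$ raises an alarm with probability at least $2/3$.

The alarms are independent. If $w(m)\ge1/4$, their expected number is at least $L/6$. Chernoff's bound shows that the scan passes with probability at most $e^{-L/48}\le\delta$.

Now let $w(4m)\le1/150$. The expected number of probes with $|m(x)|\ge\mu_j/4$ is at most $L/150$. Every other probe survives $s$ batches with probability at most $2e^{-2s}$. The expected number of alarms is therefore at most

$$\frac L{150}+\sum_{j\ge0}2^jL\cdot2e^{-2(j+4)}\le\frac L{96}.$$

By Markov's inequality, the scan passes with probability at least $7/8$.

A probe of the first kind uses at most $(j+4)b_j\le4\cdot2^jb_j$ pulls. A probe of the second kind uses at most $2b_j$ pulls in expectation. Summing gives the cost. ∎

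The next two proofs use the elementary inequalities

$$\min\{y,2^J\}-\frac12\le\sum_{j=0}^J2^j\,\mathbf 1\{y\ge2^{j-1}\}\le4y\qquad(y\ge0).\tag{9}$$

They are immediate for $y<1/2$. Otherwise they follow by considering the largest $j$ that contributes.

**Lemma 4.4** (Test B).

*Proof.* Let $m_i=m(z_i)$, so that $\|m\|=\|\theta-\theta_0\|_V$. Put $y_i=Nm_i^2/r^2$. Then $|m_i|\ge\mu_j$ exactly when $y_i\ge2^{j-1}$.

For a standard Gaussian vector $\xi\in\mathbb R^N$, a union bound and $\mathbb Ee^{\xi_1^2/4}=\sqrt2$ give

$$\mathbb P\big[\|\xi\|^2_{(L')}\ge\beta\big]\le\binom N{L'}2^{L'/2}e^{-\beta/4}\le\delta.$$

Thus $\|\hat m-m\|_{(L')}\le r/5$ with probability at least $1-\delta$.

Let $\theta$ be an alternative, so that $\|m\|\ge r$ by (8). If $\|m\|_{(L')}>r/2$, the first stage rejects with probability at least $1-\delta$, by the triangle inequality. This includes the case $L\ge N$. Otherwise, the entries outside the $L$ largest have $y_i\le N/(4L)\le2^J$, and their $y_i$ sum to at least $3N/4$. By (9), $w(m)\ge1/4$, and Lemma 4.3 gives the level.

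Now let $\theta\in\mathcal N(\theta_0)$. The first stage rejects with probability at most $\delta\le1/8$. By (9), $w(4m)\le64\|m\|^2/r^2\le1/150$. So the test accepts with probability at least $3/4$.

The first stage uses at most $N+50\beta T^\star$ pulls. The second, if present, uses in expectation at most

$$3L\sum_{j=0}^J\Big(2^j+\frac{128N}{r^2}\Big)\le6N+768\,L(J+1)\,T^\star.$$

Both $\beta$ and $L(J+1)$ are at most $C\ell\log(e+d/\ell)$. ∎

**Lemma 4.5** (Test C).

*Proof.* Let $\theta$ be an alternative, and put $y(x)=|m(x)|/\mu$. By (8) and Lemma 3.2(b), the mean of $y$ under $\lambda'$ is at least $2$.

We claim that the mean of $\min\{y,2d^2\}$ under $\gamma$ is at least $1$. This is immediate if $y\le2d^2$ on all arms. Otherwise, by Cramer's rule, every arm is a combination of the spanner arms with coefficients in $[-1,1]$. Some spanner arm therefore has $y\ge2d$, and its weight under $\gamma$ is at least $1/(2d)$. This proves the claim.

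By (9), $w(m)\ge1/2$, and Lemma 4.3 gives the level. Under $\theta_0$ we have $w(4m)=0$. So the test accepts with probability at least $7/8$, at an expected cost of at most

$$3L\sum_{j=0}^J\big(2^j+256\cdot2^{-j}\mu^{-2}\big)\le C\ell\big(d^2+D(\mathcal X)T^\star\big).\qquad∎$$

**Lemma 4.6** (correctness).

*Proof.* One fallback is the following. In phase $i$, estimate all means from fresh samples to within $2^{-i}$, with total failure probability at most $2^{-i-1}\delta$. Stop when every estimate $\hat\mu_a$ satisfies $|\hat\mu_a-\rho|+\epsilon>2^{-i}$, and output $\{a:\hat\mu_a>\rho\}$. The output is correct unless some phase fails. When all gaps are positive, the procedure stops almost surely.

Scan-and-Stop errs only if the fallback errs, or if $\theta$ is an alternative and some test accepts. This has probability at most $\delta/2+\sum_i\delta_i=\delta$. The bound on the number of pulls, and hence termination, follows from the alternation. ∎

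**Theorem 4.7** (upper bounds).

*Proof.* Let Process I run until a test accepts. It reaches the $i$-th test with probability at most $4^{-(i-1)}$, and that test is independent of the earlier ones.

Since $\log(1/\delta_i)\le(i+1)\ell$, the expected cost of the $i$-th test is at most $i+1$ times the bound at level $\delta$ in Lemma 4.2, 4.4 or 4.5. The series $\sum_i(i+1)4^{-(i-1)}$ converges, and the alternation at most doubles the cost. Undoing the rescaling replaces $T^\star$ by $\sigma^2T^\star_{\theta_0}$. ∎

**Theorem 4.8** (the two characterizations).

*Proof.* The upper bounds follow from Theorem 4.7 with $\theta_0=\theta$, together with Lemmas 4.6 and 3.2(a). The lower bound in (a) is Corollary 3.6 with $\sigma$ large.

For the lower bound in (b), Proposition 3.3 suffices when $D<8C_1\ell$. Otherwise, Lemma 3.2(c) gives a spiky pair of order $D/2$. Apply Theorem 3.4 with $J=\lfloor\log_4(D/(2C_1\ell))\rfloor\ge1$, which is at least $c\log(e+D/\ell)$. ∎

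**Corollary 4.9** (Best Arm Identification).

*Proof.* For the upper bound, use $x_\star-x_a$ in place of $x_a$ in the derivation of (8) and in Test A, and use $(x_\star-x_a)^\top\theta_0$ in place of $\Delta_a$. Take for $\lambda$ a design with invertible $A_\lambda$ whose value is at most $2T^\star_{\theta_0}$, and use a BAI fallback. The proofs for Tests A and B are otherwise unchanged.

For the lower bound, the case $J=0$ of Corollary 3.6 is the classical BAI bound $\mathbb E_\theta[\tau]\ge c\sigma^2T^\star_\theta\ell$ (Fiez et al., 2019). For $J\ge1$, use the instance of that corollary with $\rho=1$ and with $u$ a negative multiple of $(1,\dots,1)$. Add the arm $x_\star=u/(M\|u\|^2)$, whose mean under $\theta$ is $1$.

For large $M$, this is the unique best arm under $\theta$, while $x_m$ is better under $\theta+rm$. Also $(x_\star-x_m)^\top\theta=g$ and $x_\star-x_m\to-\eta z_m$ as $M\to\infty$, so again $T^\star_\theta\le150/r^2$. Steps 3 to 6 of the proof of Theorem 3.4 use only these facts and that all arms lie in $\operatorname{conv}(\pm\mathcal X)$. ∎
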